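\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,natbib}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pstar}{$^\star$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Inf}{Inf}

\title{Sharp lower bounds on social reservation of judgment\\ with private concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often a planner who obeys the Pareto{\pstar} principle of Kurata and Nakamura must reserve judgment. All agents have expected multi-utility preferences, and each individual cares only about her own outcome. We measure decisiveness by the fraction of directions in which a change of lottery can be ranked. The planner is then never more decisive than the most decisive individual. If all individual preferences are incomplete, only a dictatorship attains this level. If the planner treats the $n$ individuals symmetrically and each has decisiveness at most $2\Phi(-t)$, where $t>0$ and $\Phi$ is the standard normal distribution function, then social decisiveness is at most $2\Phi(-t\sqrt n)$. For every $n$ and $t$, utilitarian rules approach this bound as the number of outcomes grows.
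\end{abstract}

\section{Introduction}

This paper examines how much a society can still decide when it respects the doubts of its members. \citet{KN26} proposed \textbf{\textit{the Pareto{\pstar} principle}} for decisions under risk: society may endorse a change only if at least one individual does. They showed that, given a pair of outcomes that everyone ranks alike, the principle holds exactly when every combination of individual utility functions has a weighted sum in the social utility set.

Their theorem leaves the planner much freedom, because the weights may vary with the combination. It is natural to use this freedom to make the social preference as nearly complete as possible. Suppose, for instance, that a reform affects the health of a thousand people, each of whom can rank nine tenths of the possible changes in her own prospects. Nearly every reform has hundreds of supporters, and the principle asks for only one. One might therefore expect that suitable weights allow the planner to rank most reforms.

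We show that no choice of weights does so without favoring someone. As in \citet*{DGT15} and \citet{KN26}, all agents follow the expected multi-utility model. We consider \emph{private concerns}: an outcome assigns something to each individual, who cares only about her own part. The \emph{decisiveness} of a preference is the fraction of directions in which it can rank a change of lottery. We write this fraction as $2\Phi(-t)$ and call $t$ the \emph{reservation index}.

Our main result is a sharp lower bound on the planner's index. \textbf{With private concerns, if a planner satisfies Pareto{\pstar} and treats the $n$ individuals symmetrically, then her reservation index is at least $\sqrt n$ times the smallest individual index.} The factor $\sqrt n$ cannot be improved for any $n$. In the example above, such a planner ranks fewer than one reform in ten thousand.

Giving up symmetry helps only to a limited extent. With private concerns and incomplete individual preferences, the most decisive planners satisfying Pareto{\pstar} are exactly the dictatorships of the most decisive individuals. Moreover, if individual indices and social decisiveness both stay away from zero, then some single individual is pivotal with probability bounded away from zero, however large the population is.

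Section \ref{sec:model} sets out the model, and Section \ref{sec:result} presents the main theorem. Section \ref{sec:further} treats dictatorship, public outcomes, and other ways of sampling lotteries. Section \ref{sec:literature} compares the results with earlier work. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

There are finitely many outcomes $z\in Z$, individuals $i\in N=\{1,\dots,n\}$ with $n\ge2$, and a planner $0$. Agent $i\in N\cup\{0\}$ ranks the lotteries in $\Delta(Z)$ using a nonempty compact convex set $\U_i\subseteq\R^Z$ of nonconstant functions \citep*{DMO04}:
\[
l\succsim_i l'\iff u\cdot(l-l')\ge0\ \text{ for all }u\in\U_i .
\]
Following \citet{KN26}, we assume throughout that there is a \emph{no-conflict pair}, namely outcomes $z^*,z_*$ with $u(z^*)>u(z_*)$ for all $u\in\bigcup_{i\in N}\U_i$.

Let $H=\{x\in\R^Z:\sum_z x(z)=0\}$, with the Euclidean norm $|\cdot|$. Each element of $H$ is a positive multiple of a difference of lotteries. After subtracting constants, we may take $\U_i\subseteq H$. The changes that agent $i$ endorses form the closed convex cone
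\[
C_i=\{x\in H: u\cdot x\ge0\text{ for all }u\in\U_i\}.
\]

We write $\gamma$ for the standard Gaussian measure on whichever Euclidean space is under discussion, and $\Phi$ for the standard normal distribution function. The \emph{decisiveness} $d_i$ and the \emph{reservation index} $t_i\in[0,\infty]$ of agent $i$ are defined by
\[
d_i=\gamma(C_i\cup-C_i)=2\gamma(C_i)=2\Phi(-t_i).
\]
Since $C_i$ is a cone, $d_i$ is the probability that agent $i$ can compare an interior lottery with a small perturbation of it in a uniformly random direction. Completeness means $t_i=0$. The no-conflict pair gives each individual cone an interior point, so $t_i<\infty$ for $i\in N$.

Individuals have \emph{private concerns} if $Z=Z_1\times\dots\times Z_n$ and, for each $i\in N$, every $u\in\U_i$ depends only on $z_i$. In this case, let $V_i$ consist of the elements of $H$ that depend only on $z_i$. These subspaces are mutually orthogonal, so we can write $H=W\times V_1\times\dots\times V_n$, where $W$ is the orthogonal complement of their sum. Whether $x\in C_i$ depends only on the component $x_i\in V_i$.

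A permutation $g$ of $N$ with $Z_{g(i)}=Z_i$ for all $i$ acts on outcomes by $(gz)_{g(i)}=z_i$, and hence on lotteries. It is a \emph{symmetry of the planner} if
\[
l\succsim_0l'\iff gl\succsim_0gl'\qquad\text{for all }l,l'\in\Delta(Z).
\]
The symmetries form a group $\Gamma$. Let $n_i$ be the size of the orbit $\{g(i):g\in\Gamma\}$, that is, the number of individuals who play the same role as $i$. The planner is \emph{impartial} if $n_i=n$ for all $i$. For example, invariance under cyclic shifts suffices. Impartiality requires neither identical individual tastes nor $l\sim_0gl$.

\section{Main Lower Bound}\label{sec:result}

We recall the two unanimity principles, stating the second in contrapositive form.

\begin{axiom}[Pareto]
The planner endorses every change that all individuals endorse: $\bigcap_{i\in N}C_i\subseteq C_0$.
\end{axiom}

\begin{axiom}[Pareto{\pstar}]
Every change that the planner endorses is endorsed by some individual: $C_0\subseteq\bigcup_{i\in N}C_i$.
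\end{axiom}

Pareto puts no upper limit on decisiveness. With identical individuals, the planner can select one of their utility functions $u$ and maximize the expectation of $\sum_iu(z_i)$. This preference is complete and impartial. The next theorem shows what happens under Pareto{\pstar}.

\begin{theorem}\label{thm:main}
Consider expected multi-utility preferences with private concerns and a no-conflict pair.
\begin{enumerate}
\item Pareto{\pstar} implies
\[
t_0\ \ge\ \min_{i\in N}\sqrt{n_i}\;t_i .
\]
\item For all $n\ge2$, $t>0$ and $\varepsilon>0$, there are a finite outcome set, a profile of this kind with $t_1=\dots=t_n=t$, and an impartial planner satisfying Pareto and Pareto{\pstar} such that $t_0\le\sqrt n\,t+\varepsilon$.
\end{enumerate}
\end{theorem}

Part 1 covers every way of choosing the weights in the theorem of \citet{KN26}. The planner in part 2 uses equal weights for all combinations. Thus, \textbf{letting the weights depend on the combination does not improve the best decisiveness that an impartial planner can approach for given $n$ and $t$}.

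The proof replaces the many utility functions of each individual by one number and a threshold. A \emph{configuration of dimension $q$} is a list $(A;K_1,\dots,K_n)$ of open convex sets $A\subseteq(\R^q)^n$ and $K_i\subseteq\R^q$, possibly empty, such that
\begin{equation}\label{eq:cover}
\text{each }x\in A\text{ satisfies }x_i\in K_i\text{ for some }i\in N.
\end{equation}
Permutations of $N$ act on $(\R^q)^n$ by permuting the $n$ blocks. The following lemma, proved in the Appendix, is the main step.

\begin{lemma}\label{lem:reduce}
Let $\Gamma$ be a group of permutations of $N$, and let $(A;K_1,\dots,K_n)$ be a configuration with $A$ invariant under $\Gamma$. There is a configuration $(A';K'_1,\dots,K'_n)$ of dimension one such that $A'$ is invariant under $\Gamma$, $\gamma(A')=\gamma(A)$, and $K'_i=(-\Phi^{-1}(\gamma(K_i)),\infty)$ for each $i$.
\end{lemma}

In dimension one, the separation argument behind Harsanyi's theorem produces a single vector of weights.

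\begin{lemma}\label{lem:weights}
Let $V_1,\dots,V_n$ be Euclidean spaces, and let $\Gamma$ be a group of permutations of $N$ with $V_{g(i)}=V_i$ for all $g\in\Gamma$ and $i\in N$. Suppose that convex sets $A\subseteq\prod_iV_i$ and $K_i\subseteq V_i$ satisfy \eqref{eq:cover}, that $A$ is invariant under $\Gamma$, and that $\gamma(K_i)\le\Phi(-s_i)$ for all $i$, where $s\in\R^n$. Then, for some $a\in\Delta(N)$,
\[
\gamma(A)\le\Phi\Bigl(-\frac{a\cdot s}{|\bar a|}\Bigr),\qquad\text{where }\ \bar a=\frac1{|\Gamma|}\sum_{g\in\Gamma}ga .
\]
\end{lemma}

\begin{proof}
Assume $\gamma(A)>0$. The open set $\inte A$ misses $\prod_iK_i^c$, so it also misses the closure $\prod_i(\inte K_i)^c$. Boundaries of convex sets are null, so we may replace all sets by their interiors. After appending coordinates on which the sets do not depend, all blocks have the same dimension, and Lemma \ref{lem:reduce} applies.

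The resulting set $A'\subseteq\R^n$ misses the orthant $\{y:y_i\le s_i\text{ for all }i\}$. A linear functional that is bounded above on this orthant has nonnegative coefficients. Separation therefore gives $a\in\Delta(N)$ with $a\cdot y\ge a\cdot s$ on $A'$. By invariance, $(ga)\cdot y\ge a\cdot s$ on $A'$ for every $g\in\Gamma$. Averaging shows that $A'\subseteq\{y:\bar a\cdot y\ge a\cdot s\}$, and this half-space has the stated measure.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Part 1. Identify $V_i$ and $V_j$ in the natural way whenever $Z_i=Z_j$. A symmetry of the planner then preserves $W$ and permutes the blocks $V_i$. Let $A$ be the projection of $C_0$ onto $\prod_iV_i$, and let $K_i=C_i\cap V_i$. The set $A$ is convex and invariant under $\Gamma$, with $\gamma(A)\ge\gamma(C_0)$. Also, $\gamma(K_i)=\Phi(-t_i)$, and Pareto{\pstar} gives \eqref{eq:cover}. By Lemma \ref{lem:weights},
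\[
t_0\ge\frac{\sum_ia_it_i}{|\bar a|}\qquad\text{for some }a\in\Delta(N).
\]
Now $\bar a=\sum_ia_ib^i$, where $b^i\in\Delta(N)$ is uniform on the orbit of $i$ and has norm $1/\sqrt{n_i}$. Consequently,
\[
\sum_ia_it_i\ \ge\ \Bigl(\min_i\sqrt{n_i}\,t_i\Bigr)\sum_i\frac{a_i}{\sqrt{n_i}}\ \ge\ \Bigl(\min_i\sqrt{n_i}\,t_i\Bigr)|\bar a| .
\]

Part 2. Let $Z_i=Y$ for all $i$, where $|Y|=r+2$ and $r\ge1$. Fix distinct $y^*,y_*\in Y$. Let $v_i\in V_i$ be the unit vector that is a positive multiple of $\mathbf 1\{z_i=y^*\}-\mathbf 1\{z_i=y_*\}$. For $\tau>0$, put
\[
\U_i=\{v_i+w: w\in V_i,\ w\perp v_i,\ |w|\le\tau/\sqrt r\},\qquad \U_0=\U_1+\dots+\U_n .
\]
Each such $w$ takes the same value at $y^*$ and $y_*$. Hence $(y^*,\dots,y^*)$ and $(y_*,\dots,y_*)$ form a no-conflict pair. Every permutation is a symmetry of the planner. Both axioms hold because $\min_{u\in\U_0}u\cdot x=\sum_i\min_{u\in\U_i}u\cdot x$.

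For a standard Gaussian vector $X$ in $H$, we have $\min_{u\in\U_i}u\cdot X=\xi_i-\tau R_i$. Here $\xi_i$ is standard normal, $R_i\ge0$, the variable $rR_i^2$ is chi-squared with $r$ degrees of freedom, and all $2n$ variables are independent. Thus,
\[
\gamma(C_i)=\E\,\Phi(-\tau R_i),\qquad \gamma(C_0)=\E\,\Phi\Bigl(-\frac{\tau}{\sqrt n}\sum_iR_i\Bigr).
\]
The first expression decreases continuously from $1/2$ to $0$ in $\tau$. Choose $\tau=\tau_r$ so that it equals $\Phi(-t)$. As $r\to\infty$, we have $R_i\to1$ in probability. It follows that $\tau_r\to t$ and $\gamma(C_0)\to\Phi(-\sqrt n\,t)$.
\end{proof}

Since $2\Phi(-s)\le e^{-s^2/2}$ for $s\ge0$, the theorem has the following consequences for decisiveness.

\begin{corollary}\label{cor:dec}
Under the assumptions of Theorem \ref{thm:main}, suppose that Pareto{\pstar} holds.
\begin{enumerate}
\item We have $d_0\le\max_{i\in N}d_i$.
\item If the planner is impartial and $t=\min_{i\in N}t_i$, then $d_0\le2\Phi(-\sqrt n\,t)\le e^{-nt^2/2}$.
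\end{enumerate}
\end{corollary}

For example, $d_i=0.9$ corresponds to $t_i\approx0.1257$. An impartial planner then has $d_0<0.21$ when $n=100$, and $d_0<10^{-4}$ when $n=1000$.

\section{Further Results}\label{sec:further}

\subsection{Dictatorship and influence}

We next ask which planners attain the first bound in Corollary \ref{cor:dec}. For this question, a weaker axiom of \citet{KN26} suffices.

\begin{axiom}[Pareto Incomparability]
Every change that the planner can rank can be ranked by some individual: $C_0\subseteq\bigcup_{i\in N}(C_i\cup-C_i)$.
\end{axiom}

\begin{proposition}\label{prop:dict}
Suppose that individuals have private concerns, a no-conflict pair, and incomplete preferences. Pareto Incomparability implies $d_0\le\max_{i\in N}d_i$. Equality holds if and only if $\succsim_0$ is the preference of a most decisive individual or its reverse. Under Pareto{\pstar}, the reverse is excluded.
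\end{proposition}

Power must also be concentrated to achieve much lower levels of decisiveness. Let $X$ be standard Gaussian in $H$, and obtain $X^{(i)}$ by independently redrawing its $V_i$-component. The \emph{influence} $\Inf_i$ is the probability that the planner's verdict (better, worse, or incomparable) differs between $X$ and $X^{(i)}$.

\begin{proposition}\label{prop:inf}
Under the assumptions of Proposition \ref{prop:dict}, Pareto Incomparability implies that, for some $i\in N$,
\[
\Inf_i\ \ge\ \frac{t_i^2}{4+t_i^2}\,d_0 .
\]
\end{proposition}

This bound does not involve $n$. By comparison, the complete planner who maximizes the expectation of $\sum_iu(z_i)$ gives each individual influence $\pi^{-1}\arccos(1-1/n)$, which tends to zero.

\subsection{Public outcomes}

Some restriction on concerns is necessary. For arbitrary profiles, Pareto{\pstar} gives $d_0\le\sum_id_i\le n\max_id_i$, and the factor $n$ cannot be reduced. To see this, take four outcomes and let $v=\mathbf 1_{z^*}-\mathbf 1_{z_*}$. Divide the plane $H\cap v^\perp$ into $n$ equal sectors, and let $w_i,w_i'$ be the inward normals to the two sides of the $i$th sector. For $\eta>0$, put
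\[
\U_0=\{v\},\qquad \U_i=\conv\{v,\ w_i+\eta v,\ w_i'+\eta v\}.
\]
Then $(z^*,z_*)$ is a no-conflict pair and $C_0=\bigcup_{i\in N}C_i$, so Pareto and Pareto{\pstar} hold. The planner is complete, while $d_i\to1/n$ as $\eta\to0$.

The square-root bound nevertheless survives in conditional form when public and private outcomes coexist. Let $Z=Z_0\times Z_1\times\dots\times Z_n$, and suppose that each $u\in\U_i$, $i\in N$, depends only on $(z_0,z_i)$. Permutations leave the public outcome $z_0$ fixed. Let $V_0$ consist of the elements of $H$ that depend only on $z_0$. For $x_0\in V_0$, define
\[
p_i(x_0)=\gamma\{y\in H\cap V_0^\perp: x_0+y\in C_i\}.
\]
This is the probability that agent $i$ endorses a random change whose public component is $x_0$.

\begin{proposition}\label{prop:public}
In this setting, suppose that the planner is impartial and satisfies Pareto{\pstar}. Let $x_0\in V_0$ and $s\in\R$. If $p_i(x_0)\le\Phi(-s)$ for all $i\in N$, then $p_0(x_0)\le\Phi(-\sqrt n\,s)$.
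\end{proposition}

Thus, if each individual would endorse a public change with probability at most $0.49$, a large impartial society almost never endorses it. In this sense, requiring one supporter is as restrictive as requiring about half of the population.

\subsection{Other ways of sampling lotteries}

The exact constant in Theorem \ref{thm:main} refers to uniformly random directions. Under stronger symmetry assumptions, exponential decay holds for many other distributions. Let $Z_i=Y$ for all $i$. Fix a distribution $\mu$ on differences of lotteries over $Y$ that has mean zero and whose support spans the zero-sum subspace of $\R^Y$. One example is the law of the difference of two independent uniform draws from $\Delta(Y)$.

\begin{proposition}\label{prop:sample}
Suppose that individuals have private concerns and the same incomplete preference over their own lotteries, and that every permutation is a symmetry of the planner. Draw $(l,l')$ so that the $n$ marginals of $l-l'$ are independent with law $\mu$. Under Pareto Incomparability, the planner can compare $l$ and $l'$ with probability at most $4|Y|e^{-cn}$. Here $c>0$ depends only on $\mu$ and the common preference.
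\end{proposition}

\section{Related Literature}\label{sec:literature}

The aggregation theorem of \citet{H55} was extended to expected multi-utility preferences by \citet*{DGT15} under Pareto, and by \citet{KN26} under Pareto{\pstar}. These papers describe the admissible social utility sets. The present paper bounds how much any of the sets admitted by Pareto{\pstar} can decide.

The closest earlier results on social incompleteness are in \citet{KN25}, who study ambiguity. With linearly independent tastes and multiple priors, they show that Pareto{\pstar} forces a dictator of tastes whose priors are all retained by society. They also note that one commonly incomparable pair rules out a complete planner, and they characterize when a complete planner is compatible with their common-taste axiom. Under risk, non-dictatorial rules exist, and the social relation need not be contained in any individual relation. Proposition \ref{prop:dict} shows that dictatorship returns as the way to maximize decisiveness, and Theorem \ref{thm:main} gives the cost of impartiality.

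Pareto{\pstar} resembles the person-affecting restriction in ethics. \citet{N20} showed that this restriction conflicts with requirements of impartial beneficence when welfare levels are incommensurable. Our notion of impartiality is weak enough to be consistent with Pareto{\pstar}. It combines relative anonymity \citep*{AAB10} with the transitive symmetry used in voting theory by \citet{K02} and \citet{BHJTY21}. In the Arrovian framework, \citet{W84} obtained a related conflict between anonymity and completeness, while \citet{K02} and \citet{M12} proved quantitative impossibility theorems. Those results use variable profiles and independence of irrelevant alternatives, whereas ours concern one profile. Other measures of incompleteness are studied by \citet{KV23} and \citet{AP24}.

Our basic tool is the symmetrization of \citet{E83}. It is a standard way of reducing Gaussian problems to low dimension \citep[e.g.,][]{B98}. Proposition \ref{prop:inf} also uses the idea that monotone rearrangement does not increase influences \citep{BKKKL92}. The difficulty in Theorem \ref{thm:main} is that symmetrizing one individual after another can destroy the planner's symmetry. We overcome this by performing many small symmetrizations in random order, which restores the symmetry in the limit.

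\section*{APPENDIX}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Gaussian symmetrization}

Write $\psi(A)=\Phi^{-1}(\gamma(A))\in[-\infty,\infty]$. We use the following standard facts.
\begin{itemize}
\item[(F1)] For nonempty open convex sets $A,B$ and $0<\lambda<1$, we have $\psi(\lambda A+(1-\lambda)B)\ge\lambda\psi(A)+(1-\lambda)\psi(B)$ \citep{E83}.
\item[(F2)] For a nonempty open interval $I$ and $b\ge0$, we have $\psi(I+b)\ge\psi(I)-b$ and $\psi(I+[-b,b])\ge\psi(I)+b$. The second inequality is Gaussian isoperimetry \citep{B75}. The first holds because, for given $\gamma(I)$, an upper half-line minimizes $\gamma(I+b)=\int_Ie^{-br-b^2/2}\,d\gamma(r)$.
\item[(F3)] Every sequence of convex sets $A_k\subseteq\R^D$ has a subsequence with $\gamma(A_k\sd A)\to0$ for some open convex set $A$, possibly empty. This follows from the Blaschke selection theorem on increasing balls. Between open convex sets, inclusion up to a null set implies inclusion.
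\item[(F4)] If a function of $k$ independent variables changes by at most $c$ when one variable changes, then its variance is at most $kc^2/2$. This follows from the Efron--Stein inequality \citep*{BLM13}.
\item[(F5)] If a standard Gaussian vector is conditioned on a nonempty open convex set, then each coordinate has variance at most one \citep{BL76}.
\end{itemize}

Let $A$ be an open convex subset of a product $V\times E$ of Euclidean spaces, with sections $A_y=\{x\in V:(x,y)\in A\}$. Its \emph{symmetrization along $V$} is
\[
TA=\{(r,y)\in\R\times E: r>-\psi(A_y)\}.
\]
Thus each section is replaced by an upper half-line of the same measure. The set $TA$ is open by Fatou's lemma and convex by (F1). By Fubini's theorem, $\gamma(TA)=\gamma(A)$ and
\begin{equation}\label{eq:contract}
\gamma(TA\sd TB)=\int|\gamma(A_y)-\gamma(B_y)|\,d\gamma(y)\le\gamma(A\sd B).
\end{equation}
When $V$ is spanned by a unit vector $v$, we identify $(r,y)$ with $rv+y$ and write $S_vA$ for $TA$.

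A set $A$ is \emph{increasing in $v$} if $A+bv\subseteq A$ for all $b\ge0$. The vectors in which an open set is increasing form a closed convex cone.

\begin{lemma}\label{lem:mono}
Let $A$ be open and convex, and let $v$ be a unit vector.
\begin{enumerate}
\item[(a)] $S_vA$ is increasing in $v$. If $A$ is increasing in $v$, then $S_vA=A$.
\item[(b)] If $A$ is increasing in $w\perp v$, then so is $S_vA$.
\item[(c)] Let $e,f$ be orthonormal, write $e_\theta=e\cos\theta+f\sin\theta$, and let $0<h\le\theta\le\pi-h$. If $A$ is increasing in $e_0$ and $e_{\theta-h}$, then $S_{e_\theta}A$ is increasing in $e_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definition. For (c), put $v=e_\theta$, $w=e_{\theta-\pi/2}$ and $c=\cot\theta$. The vectors $e_0$ and $e_{\theta-h}$ are positive multiples of $w+cv$ and $w+(\cot h)v$. Since $|c|\le\cot h$, the set $A$ is increasing in $w+c'v$ for every $c'\in[c,|c|]$. Hence its sections along $v$ satisfy
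\[
A_{y+bw}\supseteq A_y+[bc,b|c|]\qquad(y\perp v,\ b\ge0).
\]
If $A_y$ is nonempty, it follows that $\psi(A_{y+bw})\ge\psi(A_y)-bc$. Here we use the first inequality of (F2) when $c\ge0$, and the second when $c<0$. Therefore, $r>-\psi(A_y)$ implies $r+bc>-\psi(A_{y+bw})$. This says that $S_vA$ is increasing in $w+cv$.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $A\subseteq\R^D$ be convex, and let $h>0$. If $R$ is an orthogonal map with $|Rx-x|\le h|x|$ for all $x$, then $\gamma(A\sd RA)\le4Dh^{2/3}$.
\end{lemma}

\begin{proof}
Adding a coordinate segment $[-b,b]$ to a convex set lengthens each parallel section by at most $2b$. It therefore raises the measure by at most $2b/\sqrt{2\pi}\le b$. Consequently, $\gamma((A+[-b,b]^D)\setminus A)\le Db$.

A point of $RA$ with norm at most $h^{-1/3}$ lies within distance $h^{2/3}$ of $A$. By Markov's inequality, the points of larger norm have measure at most $Dh^{2/3}$. Hence $\gamma(RA\setminus A)\le2Dh^{2/3}$. Since $\gamma(RA)=\gamma(A)$, the result follows.
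\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}

Call a configuration \emph{monotone} if each $K_i$ is increasing in the last coordinate vector, and $A$ is increasing in the last coordinate vector of every block. We can make a configuration monotone by appending to each block a coordinate on which the sets do not depend. In a monotone configuration of dimension one, the sets $K_i$ have the required form. It is therefore enough to turn a monotone configuration of dimension $q\ge2$ into a monotone configuration of dimension $q-1$, preserving all measures and the invariance of $A$.

Let $e$ and $f$ be the last and second-to-last coordinate vectors of $\R^q$. Define $e_\theta$ as in Lemma \ref{lem:mono}, and let $e^i_\theta$ be its copy in block $i$. Put $D=nq$.

\medskip\noindent\emph{Step 1: A half-turn in small moves.}
The \emph{move} $(i,\theta)$ replaces $A$ by $S_{e^i_\theta}A$ and $K_i$ by $S_{e_\theta}K_i$. It preserves measures. To see that it preserves \eqref{eq:cover}, consider a line parallel to $e^i_\theta$. The blocks $x_j$ with $j\ne i$ are constant on this line. If one of them belongs to $K_j$, there is nothing to check. Otherwise, the section of $A$ is contained in the corresponding section of $K_i$, and symmetrization keeps this inclusion.

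Fix an integer $m\ge2$, put $h=\pi/m$, and choose orderings $\sigma_1,\dots,\sigma_{m-1}$ of $N$. In round $k=1,\dots,m-1$, perform the $n$ moves $(i,kh)$ in the order $\sigma_k$. Let $A_k$ be the set obtained from $A_0=A$ after round $k$.

By induction, $A_k$ is increasing in $e^i_0$ and $e^i_{kh}$ for every $i$. Indeed, Lemma \ref{lem:mono}(a) and (c) handle the move in block $i$, and Lemma \ref{lem:mono}(b) handles the moves in the other blocks. It follows that the final set $A_{m-1}$ is increasing in $e^i_\theta$ for all $i$ and all $\theta\in[0,\pi-h]$. Likewise, the final version of each $K_i$ is increasing in $e_\theta$ for these $\theta$.

\medskip\noindent\emph{Step 2: The order in one round has little effect.}
Let $R$ rotate the $(e,f)$-plane of every block by the angle $h$, fixing the other coordinates. The set $RA_{k-1}$ is increasing in every $e^i_{kh}$, so all the symmetrizations of round $k$ leave it fixed. By \eqref{eq:contract} and Lemma \ref{lem:rot}, whatever $\sigma_k$ is,
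\[
\gamma(A_k\sd RA_{k-1})\le\gamma(A_{k-1}\sd RA_{k-1})\le4Dh^{2/3}.
\]
Changing $\sigma_k$ alone therefore changes $A_k$ on a set of measure at most $8Dh^{2/3}$. Applying \eqref{eq:contract} in the later rounds gives the same bound for $A_{m-1}$.

\medskip\noindent\emph{Step 3: Random orders nearly preserve symmetry.}
Draw the orderings independently and uniformly. For $g\in\Gamma$, we have $gA=A$ and $gS_v=S_{gv}g$. Thus $gA_{m-1}$ is the set produced by the relabeled orderings $g\sigma_1,\dots,g\sigma_{m-1}$. It has the same distribution as $A_{m-1}$. For every Borel set $B$, the variable
\[
F_{g,B}=\gamma(A_{m-1}\cap B)-\gamma(gA_{m-1}\cap B)
\]
therefore has mean zero. By Step 2 and (F4),
\[
\E F_{g,B}^2\le\tfrac m2\,(16Dh^{2/3})^2=128\,\pi^{4/3}D^2m^{-1/3}.
\]
Enumerate the boxes with rational vertices as $B_1,B_2,\dots$. For each $m$, fix orderings for which $\sum_{g\in\Gamma}\sum_{j\ge1}2^{-j}F_{g,B_j}^2$ is at most its expectation. For these choices, $F_{g,B_j}\to0$ as $m\to\infty$, for all $g$ and $j$.

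\medskip\noindent\emph{Step 4: Passage to the limit.}
By (F3), along a subsequence the final sets converge in measure to open convex sets $\tilde A,\tilde K_1,\dots,\tilde K_n$. These have the original measures. By Step 3, $\tilde A$ and $g\tilde A$ have the same measure in every rational box. They therefore agree almost everywhere, and hence everywhere by (F3).

The set $\tilde A\cap\prod_i\tilde K_i^c$ is null, so its open subset $\tilde A\cap\prod_i(\cl\tilde K_i)^c$ is empty. Since $\tilde A$ is open, it also misses the closure of $\prod_i(\cl\tilde K_i)^c$, which is $\prod_i\tilde K_i^c$. Thus \eqref{eq:cover} holds in the limit.

Translations preserve convergence in measure. By Step 1 and (F3), $\tilde A$ is increasing in $e^i_\theta$ for all $\theta\in[0,\pi)$. By closedness of the cone of such vectors, it is also increasing in $e^i_\pi=-e^i_0$. Hence $\tilde A$ does not depend on the last coordinate of any block, and it is increasing in each second-to-last coordinate. The same holds for each $\tilde K_i$. Deleting the last coordinates gives the required configuration of dimension $q-1$. \qed

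\subsection{Proof of Proposition \ref{prop:dict}}

Assume $d_0>0$, since otherwise the inequality is strict. For $i\in N$, put $K_i=C_i\cap V_i$ and $M_i=K_i\cup-K_i$. Incompleteness gives $t_i>0$, and the open set $V_i\setminus M_i$ is nonempty.

We first note that an open convex subset of $M_i$ lies in $K_i$ or in $-K_i$. Indeed, $\U_i$ is convex and excludes zero, so it would define a complete preference if it spanned only a line. Thus $K_i\cap-K_i$ has codimension at least two in $V_i$. Removing this subspace from an open convex set leaves a connected dense subset. On that subset, the closed sets $K_i$ and $-K_i$ are disjoint, which proves the assertion.

Let $A^0=\inte C_0$. Obtain $A^j$ from $A^{j-1}$ by symmetrization along $V_j$, which replaces the block $x_j$ by a real coordinate $r_j$. We claim that
\begin{equation}\label{eq:avoid}
A^j\text{ has no point with }r_i\le t_i\text{ for all }i\le j\text{ and }x_i\notin M_i\text{ for all }i>j.
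\end{equation}
For $j=0$, this follows from Pareto Incomparability. Suppose that it holds for $j-1$, and fix the coordinates outside block $j$ subject to these restrictions. The section of $A^{j-1}$ is an open convex subset of $M_j$, so it has measure at most $\gamma(K_j)=\Phi(-t_j)$. The section of $A^j$ therefore lies in $(t_j,\infty)$, proving the claim.

For $j=n$, separation gives $a\in\Delta(N)$ with $A^n\subseteq W\times\{r:\sum_ia_ir_i>\sum_ia_it_i\}$. Hence
\[
t_0\ge\frac{\sum_ia_it_i}{|a|}\ge\min_{i\in N}t_i,
\]
which is the desired inequality.

Suppose that equality holds. Since $\min_it_i>0$, we must have $|a|=1$. Thus $a$ is concentrated on one individual $j$, and $t_j=\min_it_i$. By (F3), $A^n=\{r_j>t_j\}$.

An open convex set of measure zero is empty, and one of measure one is the whole space. Therefore,
\begin{equation}\label{eq:undo}
TA=\R\times B\quad\text{implies}\quad A=V\times B.
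\end{equation}
Applying this to the blocks $n,\dots,j+1$ gives $A^j=\{r_j>t_j\}$. Every $V_j$-section of $A^{j-1}$ thus has measure $\gamma(K_j)$.

Let $O$ be the nonempty open set of values of the remaining coordinates with $r_i<t_i$ for $i<j$ and $x_i\notin M_i$ for $i>j$. By \eqref{eq:avoid}, each section over $O$ lies in $M_j$, so it equals $\inte K_j$ or $-\inte K_j$. Fix $y\in O$, with section $\kappa\inte K_j$, where $\kappa\in\{1,-1\}$. Since $A^{j-1}$ is open, the sign is the same near $y$.

Take any $(x',y')\in A^{j-1}$. For a sufficiently small $\lambda>0$, convexity gives
\[
(1-\lambda)x+\lambda x'\in\kappa K_j\qquad\text{for all }x\in\kappa\inte K_j.
\]
Letting $x\to0$ yields $x'\in\kappa K_j$. Every section is therefore contained in $\kappa K_j$, and by its measure it equals $\kappa\inte K_j$. Applying \eqref{eq:undo} to the blocks $j-1,\dots,1$ gives $\inte C_0=\kappa\inte C_j$, so $C_0=\kappa C_j$.

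Conversely, $C_0=\pm C_j$ gives $d_0=d_j$. Finally, the no-conflict pair gives a vector $\mathbf 1_{z_*}-\mathbf 1_{z^*}$ that lies in $-C_j$ and in no individual cone. Thus Pareto{\pstar} excludes $\kappa=-1$. \qed

\subsection{Proof of Proposition \ref{prop:inf}}

Assume $d_0>0$, and keep the sets $A^0,\dots,A^n$ of the previous proof. In each of their ambient spaces, define
\[
J_i(A)=\Pr(X\in A,\ X^{(i)}\notin A),
\]
where $X$ is standard Gaussian and $X^{(i)}$ has block $i$ redrawn. The corresponding events for $C_0$ and $-C_0$ are disjoint up to a null set, so $\Inf_i\ge2J_i(A^0)$.

Symmetrization along block $i$ leaves $J_i$ unchanged, because $J_i(A)=\int\gamma(A_y)(1-\gamma(A_y))\,d\gamma(y)$ for the sections $A_y$ along that block. Also, $2J_i(A)$ is the expected measure of the symmetric difference of two slices, obtained by fixing block $i$ at two independent values. Symmetrization along another block acts slice by slice, so by \eqref{eq:contract} it cannot raise $J_i$. Hence $\Inf_i\ge2J_i(A^n)$.

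Let $G$ be standard Gaussian conditioned on $A^n$. Its mean belongs to $A^n$. By \eqref{eq:avoid}, some coordinate $i\in N$ has mean $b=\E G_i>t_i$. Draw an independent standard normal $\xi$. Set $\zeta=\xi$ if replacing $G_i$ by $\xi$ keeps the point in $A^n$, and set $\zeta=G_i$ otherwise. The second case has probability $p=J_i(A^n)/\gamma(A^n)$.

Given the other coordinates, in either case $\zeta$ is Gaussian conditioned on the section of $A^n$. So $\zeta$ has the same law as $G_i$. By (F5), $\zeta-\xi$ has mean $b$ and standard deviation at most two. It vanishes outside an event of probability $p$, so the Cauchy--Schwarz inequality gives $b^2\le p(b^2+4)$. Therefore,
\[
\Inf_i\ge2p\,\gamma(A^n)=p\,d_0\ge\frac{t_i^2}{4+t_i^2}\,d_0 .
\]
\qed

\subsection{Proof of Proposition \ref{prop:public}}

For $i\in N$, now let $V_i$ consist of the functions of $(z_0,z_i)$ whose sum over $z_i$ is zero for each $z_0$. The spaces $V_0,V_1,\dots,V_n$ are mutually orthogonal, and $\U_i\subseteq V_0+V_i$. The convex set $K_i=\{x_i\in V_i:x_0+x_i\in C_i\}$ thus has measure $p_i(x_0)$.

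Let $A$ be the projection of $\{y\in H\cap V_0^\perp:x_0+y\in C_0\}$ onto $\prod_{i\in N}V_i$. It is convex and has measure at least $p_0(x_0)$. It is invariant under $\Gamma$ because permutations fix $x_0$, and Pareto{\pstar} gives \eqref{eq:cover}. Apply Lemma \ref{lem:weights} with $s_i=s$ for all $i$. Impartiality gives $\bar a=(1/n,\dots,1/n)$, so $\gamma(A)\le\Phi(-\sqrt n\,s)$. \qed

\subsection{Proof of Proposition \ref{prop:sample}}

Let $Q$ be the set of zero-sum vectors in $\R^Y$ that the common preference cannot rank. This set is nonempty and relatively open. It excludes zero and is invariant under multiplication by nonzero scalars. Fix $y\in Q$. The covariance operator $\Sigma$ of $\mu$ is invertible on the zero-sum subspace. Choose $\eta>0$ so small that
\[
\phi(x)=\tfrac12+\eta\,x\cdot\Sigma^{-1}y
\]
lies in $[0,1]$ on the bounded support of $\mu$.

Let $\xi_i$ be the $i$th marginal of $l-l'$. Put individual $i$ in a group $S$ with probability $\phi(\xi_i)$, using independent coins. The vectors
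\[
\frac1n\sum_{i\in S}\xi_i\qquad\text{and}\qquad\frac1n\sum_{i\notin S}\xi_i
\]
are averages of $n$ independent bounded vectors with means $\eta y$ and $-\eta y$, respectively. Apply Hoeffding's inequality to each coordinate. Except with probability at most $4|Y|e^{-cn}$, both vectors lie in $Q$, and in particular both groups are nonempty.

Suppose that this happens and that $x\in C_0$, where $x$ is $l-l'$ or $l'-l$. Average $gx$ over all permutations $g$ that preserve $S$. By symmetry and convexity, the average belongs to $C_0$. Up to sign, its $i$th marginal is the mean of the $\xi_j$ over the group containing $i$, so it lies in $Q$. No individual can rank this change, contrary to Pareto Incomparability. \qed

\begin{thebibliography}{99}\small

\bibitem[Abul Naga and Papi(2024)]{AP24}
Abul Naga, R. H., and M. Papi. 2024. ``Measuring indecisiveness.'' Working Paper 2024-04, Universidad de M\'alaga.

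\bibitem[Asheim et al.(2010)Asheim, d'Aspremont, and Banerjee]{AAB10}
Asheim, G. B., C. d'Aspremont, and K. Banerjee. 2010. ``Generalized time-invariant overtaking.'' \emph{Journal of Mathematical Economics} 46: 519--533.

\bibitem[Banaszczyk(1998)]{B98}
Banaszczyk, W. 1998. ``Balancing vectors and Gaussian measures of $n$-dimensional convex bodies.'' \emph{Random Structures \& Algorithms} 12: 351--360.

\bibitem[Bartholdi et al.(2021)]{BHJTY21}
Bartholdi, L., W. Hann-Caruthers, M. Josyula, O. Tamuz, and L. Yariv. 2021. ``Equitable voting rules.'' \emph{Econometrica} 89: 563--589.

\bibitem[Borell(1975)]{B75}
Borell, C. 1975. ``The Brunn--Minkowski inequality in Gauss space.'' \emph{Inventiones Mathematicae} 30: 207--216.

\bibitem[Boucheron et al.(2013)Boucheron, Lugosi, and Massart]{BLM13}
Boucheron, S., G. Lugosi, and P. Massart. 2013. \emph{Concentration Inequalities}. Oxford University Press.

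\bibitem[Bourgain et al.(1992)]{BKKKL92}
Bourgain, J., J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. 1992. ``The influence of variables in product spaces.'' \emph{Israel Journal of Mathematics} 77: 55--64.

\bibitem[Brascamp and Lieb(1976)]{BL76}
Brascamp, H. J., and E. H. Lieb. 1976. ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.'' \emph{Journal of Functional Analysis} 22: 366--389.

\bibitem[Danan et al.(2015)Danan, Gajdos, and Tallon]{DGT15}
Danan, E., T. Gajdos, and J.-M. Tallon. 2015. ``Harsanyi's aggregation theorem with incomplete preferences.'' \emph{American Economic Journal: Microeconomics} 7: 61--69.

\bibitem[Dubra et al.(2004)Dubra, Maccheroni, and Ok]{DMO04}
Dubra, J., F. Maccheroni, and E. A. Ok. 2004. ``Expected utility theory without the completeness axiom.'' \emph{Journal of Economic Theory} 115: 118--133.

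\bibitem[Ehrhard(1983)]{E83}
Ehrhard, A. 1983. ``Sym\'etrisation dans l'espace de Gauss.'' \emph{Mathematica Scandinavica} 53: 281--301.

\bibitem[Harsanyi(1955)]{H55}
Harsanyi, J. C. 1955. ``Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility.'' \emph{Journal of Political Economy} 63: 309--321.

\bibitem[Kalai(2002)]{K02}
Kalai, G. 2002. ``A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem.'' \emph{Advances in Applied Mathematics} 29: 412--426.

\bibitem[Karni and Vier{\o}(2023)]{KV23}
Karni, E., and M.-L. Vier{\o}. 2023. ``Comparative incompleteness: Measurement, behavioral manifestations and elicitation.'' \emph{Journal of Economic Behavior \& Organization} 205: 423--442.

\bibitem[Kurata and Nakamura(2025)]{KN25}
Kurata, L., and K. Nakamura. 2025. ``Reservation of judgment and robust collective decisions.'' arXiv:2512.16240.

\bibitem[Kurata and Nakamura(2026)]{KN26}
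Kurata, L., and K. Nakamura. 2026. ``Agreement with reservation of judgment under risk.'' arXiv:2601.01334.

\bibitem[Mossel(2012)]{M12}
Mossel, E. 2012. ``A quantitative Arrow theorem.'' \emph{Probability Theory and Related Fields} 154: 49--88.

\bibitem[Nebel(2020)]{N20}
Nebel, J. M. 2020. ``A fixed-population problem for the person-affecting restriction.'' \emph{Philosophical Studies} 177: 2779--2787.

\bibitem[Weymark(1984)]{W84}
Weymark, J. A. 1984. ``Arrow's theorem with social quasi-orderings.'' \emph{Public Choice} 42: 235--246.

\end{thebibliography}

\end{document}
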